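\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newcommand{\np}{\ensuremath{\mbox{NP}}}
\newcommand{\eps}{\varepsilon}
\def\OPT{\textsf{OPT}}
\def\cost{\textsf{cost}}

\begin{document}

\title{Trading Seats for Accuracy in Stable Matchings with Ties of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A largest stable matching is hard to approximate even when all ties have size at most two. We ask how many partners, or \emph{seats}, each woman must be allowed before a polynomial-time algorithm can stably assign $1-\eps$ times as many men as an optimal stable matching of the original instance. If women's ties have size at most $L$ and men's ties are arbitrary, we show that $\ln(1/\eps)/\theta+O(L)$ seats suffice, where $\theta=1$ for $L\le2$, $\theta=\ln(5/2)$ for $L=3$, and $\theta=2\ln(L+1)/L$ for $L\ge4$. Assuming the Unique Games Conjecture and $\mathrm{P}\ne\np$, this is optimal for every fixed $L$ up to an additive $O(\log\log(1/\eps))$. Under the same assumptions we find the optimal constant for every bound $T\ge2$ on men's ties. For small $\eps$, the answer is exactly $L$ if men have no ties, and $\eps^{-1/2+o(1)}$ if women's ties are unbounded. We also show that $(\ln n)/\theta+O(L)$ seats suffice to give each of the $n$ men a partner at least as good as his best stable partner.
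\end{abstract}

\section{Introduction}

An instance of the stable matching problem is a bipartite graph $G=(A\cup B,E)$ in which the \emph{men} $A$ and the \emph{women} $B$ rank their neighbors. A ranking may contain \emph{ties}, that is, classes of equally good partners. A matching is \emph{stable} if no adjacent man and woman both strictly prefer each other to their current situation. The algorithm of Gale and Shapley~\cite{GS} always finds one. With ties, however, stable matchings can differ in size, and finding a largest one, which we denote by $\OPT$, is \np-hard~\cite{MIIMM}.

The problem admits a $3/2$-approximation~\cite{Kir13,McD,Pal}, and this is best possible under the Small Set Expansion Hypothesis~\cite{DMM}. Short ties help. Building on~\cite{CP,HK}, Koenemann, Pashkovich and Tofigzade~\cite{KPT} obtained the ratio $(3L-2)/(2L-1)$ for ties of size at most $L$. Lam and Plaxton~\cite{LP} obtained $1+(1-1/L)^L$ when only one side has ties. A constant loss remains unavoidable: already for $L=2$, Yanagisawa~\cite{Yan} showed that beating $4/3$ is hard under the Unique Games Conjecture (UGC).

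The algorithm of~\cite{KPT} lets every woman hold several proposals, and cuts her back to one partner at the end. When women stand for schools or hospitals, one might instead let them keep several partners. What does this buy, and how does the answer depend on the size of the ties?

Changes of capacity have been studied for couples~\cite{NV} and for strict preferences~\cite{BCLT,CC}. Two lines of work on one-sided ties are closest to ours. If only women have ties, a woman can admit her whole marginal tie~\cite{BK}. Ranjan, Nasre and Nimbhorkar~\cite{RNN} showed that at most $L-1$ additional seats per woman then yield a strongly stable matching. If only men have ties, Lin, Mauras, Merlis and Perchet~\cite{LMMP} showed that about $\log_2 n$ copies of each woman give all $n$ men their best stable outcome, and that $\Omega(\log n)$ copies can be necessary. To our knowledge, the trade-off between capacity and approximation ratio has not been determined in either case, or for ties on both sides.

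\subsection{Our Contribution}

A \emph{$k$-assignment} $M$ gives each man at most one adjacent woman $M(a)$, and each woman at most $k$ men. It is \emph{envy-free} if no man $a$ strictly prefers to $M(a)$ a woman who holds a man she ranks strictly below $a$. It is \emph{$k$-stable} if, in addition, no man strictly prefers a woman who holds fewer than $k$ men. This is ordinary weak stability with $k$ seats per woman. Our benchmark is always $\OPT$, the optimum with one seat.

An instance has \emph{tie bounds $(T,L)$} if men's ties have size at most $T$ and women's ties have size at most $L$. For $2\le T\le\infty$ and finite $L\ge1$, define
\[
\theta_t=\frac tL\,\ln\Bigl(1+\frac{L}{t-1}\Bigr),
\qquad
\theta=\theta(T,L)=\inf\{\theta_t: t\in\mathbb Z,\ 2\le t\le T\}.
\]
Remark~\ref{rem:values} shows that $1/L\le\theta\le\ln4$, and that
\begin{gather*}
\theta(\infty,1)=\theta(\infty,2)=1,\qquad \theta(\infty,3)=\ln\tfrac52,\\
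\theta(T,L)=\theta_2=\frac{2\ln(L+1)}{L}\quad\text{for all } L\ge4 \text{ and } T\ge2.
\end{gather*}
Our main result is the following pair of theorems. Together they say that each additional seat divides the achievable loss by $e^\theta$, asymptotically.

\begin{theorem}\label{thm:alg}
Given an instance with tie bounds $(T,L)$, $T\ge2$, a rational $\eps\in(0,1)$, and an integer
\[
k\ \ge\ \frac{\ln(1/\eps)+9}{\theta}+L,
\]
the polynomial-time algorithm of Section~\ref{sec:alg} finds a $k$-stable assignment $M$ with $|M|\ge(1-\eps)|\OPT|$.
\end{theorem}

Let $\mathrm{Gap}(k,\eps)$ be the problem of distinguishing instances in which some stable matching covers all men from instances in which every $k$-stable assignment leaves at least an $\eps$ fraction of the men unassigned.

\begin{theorem}\label{thm:hard}
Assume the UGC. For every $L\ge1$ there is $c_L>0$ such that, for all fixed $2\le T\le\infty$ and $k\ge1$, the problem $\mathrm{Gap}(k,\,c_Lk^{-5}e^{-\theta k})$ is \np-hard on instances with tie bounds $(T,L)$.
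\end{theorem}

Thus, under the UGC and $\mathrm P\ne\np$, the number of seats needed for a small fixed $\eps$ lies between
\[
\frac{\ln(1/\eps)-5\ln\ln(1/\eps)}{\theta}-O_L(1)
\qquad\text{and}\qquad
\frac{\ln(1/\eps)}{\theta}+O(L).
\]
In the setting of~\cite{KPT}, where $T=L$, the leading term is $\frac L2\log_{L+1}(1/\eps)$ for $L=2$ and $L\ge4$, and $\log_{5/2}(1/\eps)$ for $L=3$. A proof of the UGC has recently been announced~\cite{OAI}. We keep it as an explicit hypothesis.

The same constant arises when one asks for a single assignment that is as good, for every man, as all stable matchings.

\begin{theorem}\label{thm:best}
Given an instance with $n$ men and tie bounds $(T,L)$, $T\ge2$, and an integer $k\ge(\ln n+2)/\theta+L$, one can find in polynomial time a $k$-stable assignment that every man weakly prefers to every stable matching.

Conversely, for every $L$ and infinitely many $n$, there is an instance with tie bounds $(2,L)$ in which every $k$-assignment with this property, stable or not, has $k\ge(\ln n-\ln\ln n)/\theta_2-O_L(1)$.
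\end{theorem}

Theorem~\ref{thm:best} is unconditional, and its leading constant is exact when $T=2$ or $L\ge4$. It extends the bound of~\cite{LMMP} to two-sided ties. For $L=1$ it lowers their leading term from $\log_2n$ to $\ln n$, although we do not claim the strategy-proofness that their algorithm has.

The two remaining regimes behave differently.

\begin{theorem}\label{thm:rest}
\begin{enumerate}
\item[(a)] For tie bounds $(1,L)$, one can find in polynomial time an $L$-stable assignment that every man weakly prefers to every stable matching. Under the UGC, for fixed $L\ge2$, $\mathrm{Gap}(L-1,\Omega(1/(L^4\log L)))$ is \np-hard on these instances.
\item[(b)] For arbitrary ties and any integer $q\ge1$, one can find in polynomial time a $2q$-stable assignment of size at least $(1-\frac1{q^2+1})|\OPT|$. Under the UGC, for fixed $k\ge1$, $\mathrm{Gap}(k,\Omega(1/(k^2\log 2k)))$ is \np-hard, even for tie bounds $(1,2k)$.
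\end{enumerate}
\end{theorem}

The algorithmic half of (a) is the known idea of admitting a whole tie~\cite{BK,RNN}. What we add there is that no seat can be saved.

Unlike the proposal algorithm of~\cite{KPT}, our algorithm rounds a solution of the natural linear program, which was also used in~\cite{IMY,LP}. Each woman discards a small part of her fractional weight from the bottom of her list, and each man moves to the best women still open to him. A charging scheme bounds the resulting load. Every man generates a cost of at least $\theta$, while the costs received by a woman telescope to about $\ln(1/\eps)$.

The charging scheme is tight on products of inclusion graphs between $(t-1)$-subsets and $t$-subsets of an $(L+t-1)$-element set. We turn these into hard instances with a reduction that loses only a factor polynomial in $k$, and therefore preserves the exponent.

\section{Algorithm for Women's Ties of Size up to $L$}\label{sec:alg}

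We write $>_c$ and $\ge_c$ for the strict and weak preferences of a person $c$. Being unassigned is worse than having any adjacent partner. A class with a single member also counts as a tie. Consider the linear program that maximizes $|x|=\sum_{e\in E}x_e$ subject to
\begin{equation}\tag{LP}
\begin{aligned}
&x(c):=\sum_{e\ni c}x_e\le1 &&(c\in A\cup B),\\
&\sum_{b'\ge_a b}x_{ab'}+\sum_{a'\ge_b a}x_{a'b}-x_{ab}\ge1 &&((a,b)\in E),\\
&x\ge0.
\end{aligned}
\end{equation}
Every stable matching is feasible, so the optimum is at least $|\OPT|$. We call $x_e$ the \emph{weight} of $e$. For an edge $(a,b)$, let
\[
g_{ab}=\sum_{b'\ge_a b}x_{ab'},\qquad w_{ab}=\sum_{a'<_b a}x_{a'b}.
\]
Subtracting $x(b)\le1$ from the stability constraint gives
\begin{equation}\label{eq:key}
w_{ab}+x_{ab}\le g_{ab}.
\end{equation}
For a tie $C$ of a woman $b$, let $x(C)$ be the weight of its edges and let $w(C)$ be the weight of her edges strictly below $C$. Thus $w_{ab}=w(C)$ for all $a\in C$.

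During the algorithm every edge is \emph{open} or \emph{closed}, and closed edges stay closed. Women close whole ties, starting from the bottom of their lists. Hence a woman strictly prefers all her open edges to all her closed edges.

\subsection{How men choose}

A man $a$ is \emph{active} if he has an open edge. His \emph{demand set} $D(a)$ consists of the women he likes most among those joined to him by open edges. Note that $|D(a)|\le T$. His \emph{anchor} is the first woman of $D(a)$ in a fixed order of $B$.

The value $g_{ab}$ is the same for all $b\in D(a)$, and we denote it by $g(a)$. The \emph{shares} and the \emph{defect} of $a$ are
\[
z_{ab}=\frac{x_{ab}}{g(a)}\quad(b\in D(a)),
\qquad
f(a)=1-\sum_{b\in D(a)}z_{ab}.
\]
If $g(a)=0$, all shares are $0$ and $f(a)=1$. In both cases, $f(a)g(a)$ is at most the weight of the closed edges at $a$. All of these objects are updated whenever edges are closed.

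\subsection{How women close ties}

The \emph{marginal tie} of a woman is her lowest open tie, if she has one. There are two closing steps.

\smallskip\noindent
{\bf Trimming step.} Woman $b$ closes every tie $C$ with $w(C)+x(C)\le\frac\eps2x(b)$.

\smallskip\noindent
{\bf Rejection step.} Consider the men who are anchored at $b$ and lie strictly above her marginal tie. If their defects sum to at least $2$, then $b$ closes her marginal tie.

\subsection{The algorithm}

{\bf Stage 1.} Compute an optimal solution $x$ of (LP) and open all edges. Apply the trimming step to every woman. Then apply rejection steps, one at a time, for as long as possible.

\smallskip\noindent
{\bf Stage 2.} Compute a $k$-assignment that assigns every active man $a$ to a woman in $D(a)$, and leaves the other men unassigned.

\smallskip\noindent
{\bf Stage 3.} While some woman $b$ holds fewer than $k$ men and some man strictly prefers $b$ to his current situation, move to $b$ one such man whom she likes most. Output the final assignment.

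\smallskip
The next lemma, proved in Section~\ref{sec:women}, shows that Stage~2 can be carried out.

\begin{lemma}\label{lem:exists}
If $k\ge(\ln(1/\eps)+9)/\theta+L$, then the assignment required in Stage~2 exists.
\end{lemma}

\subsection{Stability of the output}

Stage~3 is the usual way of filling vacancies in an envy-free assignment; see~\cite{WR} for strict preferences. We will use it several times.

\begin{lemma}\label{lem:fill}
Started from any envy-free $k$-assignment, Stage~3 reaches a $k$-stable assignment in at most $|E|$ moves, and makes no man worse off.
\end{lemma}
\begin{proof}
A move improves the situation of one man $a$. It could therefore create envy only towards $a$ at his new partner $b$. But $b$ likes $a$ at least as much as every man who strictly prefers her to his own situation. So the assignment stays envy-free, and it is $k$-stable when no move is possible. Since men only improve, no edge is used by two moves. \qed
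\end{proof}

The assignment $M$ of Stage~2 is envy-free. Indeed, if $b>_aM(a)$, then $(a,b)$ is closed, so $b$ strictly prefers all the men she holds to $a$. By Lemma~\ref{lem:fill}, the output is $k$-stable.

\subsection{Running time}

Stage~1 solves one linear program of polynomial size and performs at most $|E|$ rejection steps. Stage~2 is a maximum flow computation, and Stage~3 makes at most $|E|$ moves. All arithmetic is rational, as logarithms occur only in the analysis.

\section{Analysis}

\subsection{Analytical techniques}

We must show that the closed edges have small weight and that the demand sets are not too crowded. For the second claim, we charge a share $z$ the amount
\[
\psi(z)=\frac1L\ln\Bigl(1+\frac{Lz}{1-z}\Bigr),\qquad \psi(1)=+\infty.
\]
Observe that $\theta_t=t\,\psi(1/t)$. The reason for this choice is~\eqref{eq:key}: a man can have a large share at $b$ only if his edge is heavy compared with all the edges below it. Many large shares therefore force the weight on her list to grow exponentially from bottom to top. Trimming limits this growth to a factor of $2/\eps$.

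\subsection{The cost generated by a man}

\begin{lemma}\label{lem:man}
Let $r\le T$, and let $z_1,\dots,z_r,f\ge0$ sum to $1$. Then
\[
\sum_{i=1}^r\psi(z_i)+4f\ge\theta.
\]
\end{lemma}
\begin{proof}
By adding a zero coordinate we may assume that $r\ge2$. Differentiation gives $\psi'=1/Q$, where
\[
Q(z)=(1-z)\bigl(1+(L-1)z\bigr)=1+(L-2)z-(L-1)z^2 .
\]

First let $f=0$. Among the minimizers of $\sum_i\psi(z_i)$ on the simplex, take one with the fewest positive coordinates. It has at least two, since $\psi(1)=\infty$. By optimality, $Q$ takes the same value on all of them. Suppose that two of them, $z$ and $z'$, differ. Then $(L-1)(z+z')=L-2$, which implies $Q(y)=Q(z+z'-y)$ for every $y$. Hence $\psi(y)+\psi(z+z'-y)$ is constant on $[0,z+z']$. Replacing $(z,z')$ by $(z+z',0)$ gives a minimizer with fewer positive coordinates, a contradiction. So the minimizer is uniform on $t$ coordinates for some $2\le t\le r$, and its value is $\theta_t\ge\theta$.

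Now let $f>0$. If $f\ge1/2$, then $4f\ge2\ge\theta_2\ge\theta$. Otherwise, add $f$ to the smallest coordinate, which then is at most $(1+f)/2\le3/4$. Since $\psi'\le4$ on $[0,3/4]$, this raises $\sum_i\psi(z_i)$ by at most $4f$. The first case now applies. \qed
\end{proof}

\begin{remark}\label{rem:values}
The number $\theta_t$ is the average of $1/Q$ over $[0,1/t]$. As $Q\le L$, we have $1/L\le\theta\le\theta_2\le\ln4$. For $L\le2$ the function $Q$ decreases from $Q(0)=1$, so $\theta_t$ decreases to $1$ as $t$ grows.

For $L\ge3$, the function $\psi$ is strictly concave below $(L-2)/(2L-2)$. If $1/t$ lies below this point, the uniform vector on $t$ coordinates is not a minimizer, and the proof above gives $\theta_{t'}<\theta_t$ for some $t'<t$. So only $t\le(2L-2)/(L-2)$ matters. For $L\ge5$ this leaves $t=2$. For $L=4$ we have $\theta_2=\frac12\ln5<\frac34\ln3=\theta_3$. For $L=3$ we have $\theta_3=\ln\frac52<\frac43\ln2=\theta_2=\theta_4$.
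\end{remark}

\subsection{The cost received by a woman}\label{sec:women}

Set $z_{ab}=0$ if $a$ is inactive or $b\notin D(a)$.

\begin{lemma}\label{lem:tie}
For every tie $C$ of a woman $b$ with $w(C)>0$,
\[
\sum_{a\in C}\psi(z_{ab})\le\ln\frac{w(C)+x(C)}{w(C)}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:key}, every $a\in C$ has $z_{ab}\le x_{ab}/(w(C)+x_{ab})$. Therefore
\[
\psi(z_{ab})\le\frac1L\ln\Bigl(1+\frac{Lx_{ab}}{w(C)}\Bigr).
\]
There are at most $L$ such terms. Pad them to exactly $L$ with terms of weight zero. By the concavity of the logarithm, their sum is at most $\ln(1+x(C)/w(C))$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:exists}]
Consider the end of Stage~1. For an active man $a$ and $b\in D(a)$, let $\cost(a,b)=\psi(z_{ab})+4f(a)$ if $b$ is his anchor, and $\cost(a,b)=\psi(z_{ab})$ otherwise. Put
\[
y_{ab}=\min\{1,\cost(a,b)/\theta\}.
\]
By Lemma~\ref{lem:man}, $\sum_{b\in D(a)}y_{ab}\ge1$ for every active man.

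Fix a woman $b$ with an open edge, and let $C_0$ be her marginal tie. The men in $C_0$ contribute at most $L$ to $\sum_ay_{ab}$. Since $C_0$ survived trimming, $w(C_0)+x(C_0)>\frac\eps2x(b)$. Lemma~\ref{lem:tie} therefore applies to all ties above $C_0$, and its bounds telescope to
\[
\ln\frac{x(b)}{w(C_0)+x(C_0)}<\ln\frac2\eps .
\]
No rejection step is possible, so the men above $C_0$ who are anchored at $b$ have total defect less than $2$. Altogether,
\[
\sum_ay_{ab}\le L+\frac{\ln(2/\eps)+8}{\theta}\le k .
\]
Hence every set $S$ of active men satisfies $|S|\le k\,|\bigcup_{a\in S}D(a)|$. Hall's theorem gives the assignment. \qed
\end{proof}

\subsection{The approximation ratio}

Closing edges raises defects, which may cause further edges to be closed. The next lemma shows that this cascade at most doubles the weight allowed for trimming.

\begin{lemma}\label{lem:closed}
At the end of Stage~1, the closed edges have total weight at most $\eps|x|$.
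\end{lemma}
\begin{proof}
Let $\chi(c)$ be the final closed weight at a person $c$, and let $\chi$ be the total closed weight. A woman $b$ who never performed a rejection step has $\chi(b)\le\frac\eps2x(b)$.

For any other woman $b$, consider her last rejection step. The men counted in that step keep their open edge to $b$ until the end. For each such man $a$, the set $D(a)$ can then only shrink, and it always contains $b$. So his anchor and $g(a)$ do not change, and his defect does not decrease. Hence the set $A_b$ of men finally anchored at $b$ has total defect at least $2$.

Every $a\in A_b$ lies strictly above all closed edges of $b$. By~\eqref{eq:key}, $\chi(b)\le w_{ab}\le g(a)$. It follows that
\[
2\chi(b)\le\sum_{a\in A_b}f(a)g(a)\le\sum_{a\in A_b}\chi(a).
\]
The sets $A_b$ are disjoint. Summing over all women gives $\chi\le\frac\eps2|x|+\frac12\chi$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
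By Lemma~\ref{lem:closed}, the open edges have weight at least $(1-\eps)|x|$. Each man carries weight at most $1$, so at least $(1-\eps)|x|\ge(1-\eps)|\OPT|$ men are active. They are all assigned in Stage~2, and they remain assigned in Stage~3. Stability and the running time were established in Section~\ref{sec:alg}. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:alg}, with $\theta=\theta(\infty,L)$, extends to hospitals whose capacities $c_b$ are raised to $kc_b$. Replace each hospital $b$ by $\min\{c_b,|A|\}$ copies that are tied in every list. Stable matchings lift to this instance, and its envy-free assignments project to envy-free assignments. Then run Stage~3 with capacities $kc_b$.
\end{remark}

\subsection{Best stable partners}

\begin{proof}[of the upper bound in Theorem~\ref{thm:best}]
Start with $E^*=E$. While there is an edge $e\in E^*$ such that no feasible solution of (LP) has $x_e=1$ and support in $E^*$, remove $e$ from $E^*$. The constraints of (LP) are always those of the original instance. This takes polynomial time. By induction, no edge of a stable matching is ever removed.

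Declare the edges of the final set $E^*$ open, and define active men and demand sets as before. Let $M$ assign every active man within his demand set, and nobody else. Every man weakly prefers $M$ to every stable matching. Moreover, $M$ is envy-free. To see this, let $(a',b)\in M$ and $a>_ba'$. A solution supported in $E^*$ with $x_{a'b}=1$ has $g_{ab}\ge w_{ab}=1$. So $a$ has an edge in $E^*$ at least as good as $b$, and $M(a)\ge_ab$. By Lemma~\ref{lem:fill}, it remains to find such an $M$ with $k$ seats.

For each active man, take a solution supported in $E^*$ that has value $1$ on an edge from him to his demand set. Let $x$ be the average of these solutions. With respect to $x$, every active man has $f(a)=0$ and $g(a)\ge1/n$. By Lemma~\ref{lem:man}, the values $y_{ab}=\min\{1,\psi(z_{ab})/\theta\}$ sum to at least $1$ at every active man.

Fix a woman $b$. Her ties with $w(C)+x(C)\le1/(2n)$ carry shares of total at most $1/2$. Since $\psi(z)\le z/(1-z)\le2z$ for $z\le1/2$, they contribute at most $1$ to $\sum_a\psi(z_{ab})$. By Lemma~\ref{lem:tie}, her ties with $w(C)\ge1/(2n)$ contribute at most $\ln(2n)$. At most one tie is of neither kind. Hence
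\[
\sum_ay_{ab}\le\frac{1+\ln(2n)}{\theta}+L\le k,
\]
and Hall's theorem applies. \qed
\end{proof}

\section{Tightness}

\subsection{Gadgets}

\begin{definition}
Let $0<\rho<1$ and $\gamma>0$. A \emph{$(k,\rho,\gamma,\lambda)$-gadget} is an instance $H$ with a nonempty set of men called \emph{terminals}, and a finite family $(\mu_\omega)_{\omega\in\Omega}$ of envy-free matchings, such that:
\begin{enumerate}
\item each terminal is matched by $\mu_\omega$ for exactly a $\rho$ fraction of the \emph{states} $\omega\in\Omega$;
\item every envy-free $k$-assignment of $H$ leaves at least a $\gamma$ fraction of the terminals unassigned;
\item the number of men is at most $\lambda$ times the number of terminals.
\end{enumerate}
\end{definition}

The following example adds layers of men of higher priority, as does the recursive lower bound for strict women in~\cite{LMMP}.

\begin{example}\label{ex:main}
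Fix $t\ge2$ and $h\ge1$. Put $s=L+t-1$ and $d=hL/t$, and write $[s]=\{1,\dots,s\}$.

The women are the tuples $(S_1,\dots,S_h)$ of $(t-1)$-subsets of $[s]$. A man of \emph{level} $j\in[h]$ is a tuple of the same kind, except that his $j$th entry is a $t$-subset. His list is a single tie. It consists of the $t$ women obtained by deleting one element from that entry. In addition, each woman has her own terminal, who lists only her.

A woman is adjacent to $s-(t-1)=L$ men of each level. She ranks level $1$ first, as one tie, then level $2$, and so on. Her terminal comes last. The tie bounds are $(t,L)$, and there are $d+1$ men per woman.

Let $\Omega=[s]^h$. In state $\omega$, the woman $(S_1,\dots,S_h)$ finds the first $j$ with $\omega_j\notin S_j$. She is matched to the man of level $j$ obtained by adding $\omega_j$ to $S_j$. If there is no such $j$, she is matched to her terminal. This defines $\mu_\omega$.
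\end{example}

\begin{lemma}\label{lem:gadget}
If $d\ge k$, then Example~\ref{ex:main} is a $(k,\,e^{-\theta_td},\,\frac1{k+1},\,d+1)$-gadget. For every $h$, each man is matched in some stable matching.
\end{lemma}
\begin{proof}
A man $(S_1,\dots,S_h)$ of level $j$ is chosen in state $\omega$ exactly when $\omega_i\in S_i$ for all $i\le j$. He is then chosen only by the woman obtained by deleting $\omega_j$ from $S_j$. So $\mu_\omega$ is a matching.

If a woman is matched at level $j$, then her entries satisfy $\omega_i\in S_i$ for all $i<j$. Hence all her neighbors of levels less than $j$ are matched. Similarly, if she is matched to her terminal, all her neighbors are matched. Since each man's list is a single tie, $\mu_\omega$ is envy-free. Every man is matched in some state, and so in some stable matching by Lemma~\ref{lem:fill}. A terminal is matched in a fraction $((t-1)/s)^h=e^{-\theta_td}$ of the states.

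Now take an envy-free $k$-assignment. Let $W$ be the number of women, and let $F$ be the set of women who hold their terminal. Every neighbor of a woman in $F$ must be assigned. These neighbors include $|F|$ terminals and at least $L|F|/t$ men of each level. Thus $(d+1)|F|\le kW$, which gives $|F|/W\le k/(k+1)$. \qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:best}]
Take $t=2$ in Example~\ref{ex:main}. There are $(L+1)^h=e^{\theta_2d}$ women and $n=(d+1)e^{\theta_2d}$ men. By Lemma~\ref{lem:gadget}, all men must be assigned, so $k\ge d+1$. Finally, $\theta_2d=\ln n-\ln(d+1)\ge\ln n-\ln\ln n-O_L(1)$. \qed
\end{proof}

The central step is to turn any gadget into a hardness result whose gap is almost linear in $\rho$.

\begin{lemma}\label{lem:reduction}
Assume the UGC, and let $H$ be a fixed $(k,\rho,\gamma,\lambda)$-gadget. Then $\mathrm{Gap}(k,\eps_0)$ is \np-hard on instances with the same tie bounds as $H$, where
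\[
\eps_0=\frac{c\,\rho\,\gamma^2}{\lambda\,k\,\ln(2k/\rho)}
\]
and $c>0$ is an absolute constant.
\end{lemma}

We first derive the theorem. The rest of this section proves the lemma.

\begin{proof}[of Theorem~\ref{thm:hard}]
Choose $2\le t\le T$ with $\theta_t\le\theta+1/k$, and let $h=\lceil kt/L\rceil$. Then $k\le d<k+L/t$. Lemma~\ref{lem:gadget} gives a gadget with $\gamma=1/(k+1)$, $\lambda\le k+L+1$, and
\[
\rho=e^{-\theta_td}\ge e^{-\theta_tk}\,\frac{t-1}{L+t-1}\ge\frac{e^{-\theta k}}{e(L+1)}.
\]
In particular, $\ln(2k/\rho)=O_L(k)$. Lemma~\ref{lem:reduction} yields $\eps_0\ge c_Lk^{-5}e^{-\theta k}$. \qed
\end{proof}

\subsection{The reduction}

A \emph{unique game} is a bipartite multigraph $(V\cup U,\mathcal E)$ without isolated nodes, with a permutation $\pi_e$ of $[R]$ for every edge. A labeling $\ell\colon V\cup U\to[R]$ \emph{satisfies} $e=(v,u)$ if $\pi_e(\ell(v))=\ell(u)$. The \emph{value} of the game is the largest fraction of edges satisfied by a labeling. The UGC~\cite{Khot} states that for every $\delta>0$ there is $R\ge2$ for which it is \np-hard to distinguish value at least $1-\delta$ from value at most $\delta$. One may assume that all nodes of $V$ have the same degree $\Delta$~\cite{KR}.

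Let $\nu_p$ be the distribution of a random subset of $[R]$ that contains each element independently with probability $p$. We use the following standard fact in the manner of Dinur and Safra~\cite{DS} and Khot and Regev~\cite{KR}.

\begin{lemma}[Russo~\cite{Rus}, Friedgut~\cite{Fri}]\label{lem:junta}
For all $\rho\in(0,1)$ and $\zeta>0$ there is an integer $J\ge1$, independent of $R$, with the following property. For every upward-closed family $\mathcal F$ of subsets of $[R]$, there are $p\in[\rho/2,\rho]$, a set $K\subseteq[R]$ with $|K|\le J$, and a family $\mathcal F'$ such that membership of $Y$ in $\mathcal F'$ depends only on $Y\cap K$, and $\nu_p(\mathcal F\,\triangle\,\mathcal F')\le\zeta$.
\end{lemma}

Indeed, Russo's formula gives a $p$ in this interval at which the total influence of $\mathcal F$ is at most $2/\rho$, and Friedgut's theorem applies at that $p$.

Fix the constants
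\[
m=\Bigl\lceil\frac4\gamma\ln\frac{24k}{\rho}\Bigr\rceil,\qquad
\kappa=\Bigl\lceil\frac{2km}{\gamma}\Bigr\rceil,\qquad
\zeta=\frac{\rho}{24km},\qquad
\delta=\frac{\rho}{24km^2J^2},
\]
where $J$ is given by Lemma~\ref{lem:junta}. Note that $\zeta\le\gamma/4$ and $m\delta\le1/2$. Take a unique game with this $\delta$.

A \emph{test} is a tuple $(v,e_1,\dots,e_m,Y)$. In a random test, $v\in V$ is uniform, the edges $e_j=(v,u_j)$ are independent uniform edges at $v$, and $Y$ is drawn independently from $\nu_{\rho/2}$. Since $\rho|\Omega|$ is an integer, the probability of each test is a multiple of $1/N_0$, where $N_0=|V|\Delta^m(2|\Omega|)^R$. Let $\tau$ be the number of terminals of $H$, and put
\[
N=\tau\,|\Omega|^R\,|\mathcal E|\,N_0 .
\]
The instance has three parts.

\smallskip\noindent
{\bf Copies of the gadget.} For each $u\in U$ and each $\sigma\in\Omega^R$, create $\kappa N_0\deg(u)$ copies of $H$, with \emph{location} $u$ and \emph{word} $\sigma$. The \emph{trace} of a terminal in such a copy is the set of $r\in[R]$ for which $\mu_{\sigma_r}$ matches him. There are $\kappa N\deg(u)/|\mathcal E|$ terminals at $u$. The trace of a uniformly random one has distribution $\nu_\rho$.

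\smallskip\noindent
{\bf Testers.} Create $N$ women, called \emph{testers}. Give each of them a test, so that every test occurs in exact proportion to its probability. The tester of $(v,e_1,\dots,e_m,Y)$ is adjacent, for each $j$, to all terminals at $u_j$ whose trace contains $\pi_{e_j}(Y)$.

\smallskip\noindent
{\bf Applicants.} Create $\rho N/4$ men, called \emph{applicants}, each adjacent to all testers. This number is an integer because $4|\Omega|$ divides $N$.

\smallskip
Fix strict orders on the terminals, on the testers and on the applicants. An applicant ranks the testers in their order. A tester ranks first her terminals and then the applicants, each in their order. A woman in a copy of $H$ keeps her list. A man in a copy of $H$ has his list from $H$, then his adjacent testers in order, and finally a new \emph{private woman} who lists only him. Placing the connecting edges between a gadget and a last resort follows~\cite{HIMY,Yan}.

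The construction has polynomial size and introduces no new ties. The number of men is at most $\lambda\kappa N+N\le2\lambda\kappa N$.

\subsection{Completeness}

\begin{lemma}\label{lem:yes}
If the game has value at least $1-\delta$, then some stable matching covers all men.
\end{lemma}
\begin{proof}
Let $\ell$ be an optimal labeling. In every copy with location $u$ and word $\sigma$, use the matching $\mu_{\sigma_{\ell(u)}}$. Send the remaining men of the copy to their private women.

Call a tester \emph{available} if $\ell(v)\in Y$ and $\ell$ satisfies $e_1,\dots,e_m$. The fraction of available testers is at least $\frac\rho2(1-m\delta)\ge\rho/4$. Match the $i$th applicant to the $i$th available tester. All men are now matched.

There is no envy at a woman in a copy of $H$, because each $\mu_\omega$ is envy-free. There is none at private women or at unmatched testers. Consider an available tester. Each terminal on her list is at some $u_j$ and has a trace containing $\pi_{e_j}(\ell(v))=\ell(u_j)$. He is therefore matched inside his copy, which he prefers to her. An applicant who precedes her partner is matched to an earlier tester, whom he prefers. So the matching is envy-free, and Lemma~\ref{lem:fill} with one seat completes the proof. \qed
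\end{proof}

\subsection{Soundness}

Extra seats create a difficulty here: a tester can remove a terminal's envy by accepting him. The ratio $\kappa$ between terminals and testers is chosen so that this has little effect at every single location.

\begin{lemma}\label{lem:no}
If the game has value at most $\delta$, then every envy-free $k$-assignment leaves at least $\rho N/8$ applicants unassigned.
\end{lemma}
\begin{proof}
Fix such an assignment. Call a terminal \emph{content} if he is assigned inside his copy of $H$ or to a tester.

The restriction of the assignment to a copy is envy-free in $H$, since all new edges come at the end of the men's lists. So at most a $1-\gamma$ fraction of the terminals at a location $u$ are assigned inside their copies. Each $e_j$ in a random test is a uniform edge of the game, so at most $mN\deg(u)/|\mathcal E|$ testers are adjacent to terminals at $u$. Together they hold at most a fraction $km/\kappa\le\gamma/2$ of these terminals. Thus at most a $1-\gamma/2$ fraction of the terminals at $u$ are content.

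Let $\mathcal F_u$ be the family of sets $X\subseteq[R]$ such that every terminal at $u$ whose trace contains $X$ is content. This family is upward-closed. A terminal whose trace belongs to $\mathcal F_u$ is himself content, so
\[
\nu_\rho(\mathcal F_u)\le1-\gamma/2 .
\]
Let $p_u$, $K_u$ and $\mathcal F'_u$ be given by Lemma~\ref{lem:junta}. Since $\mathcal F_u$ is upward-closed and $p_u\le\rho$,
\begin{equation}\label{eq:small}
\nu_{p_u}(\mathcal F'_u)\le\nu_\rho(\mathcal F_u)+\zeta\le1-\gamma/4 .
\end{equation}

If a tester holds an applicant, then by envy-freeness every terminal on her list is content. Her test then satisfies
\begin{equation}\label{eq:pass}
\pi_{e_j}(Y)\in\mathcal F_{u_j}\qquad\text{for all }j\in[m].
\end{equation}
We show that a random test satisfies~\eqref{eq:pass} with probability at most $\rho/(8k)$.

For an edge $e=(v,u)$, put $K_e=\pi_e^{-1}(K_u)$. Let $\beta$ be the probability that $K_{e_1}$ and $K_{e_2}$ intersect. Label each $u\in U$ by a uniform element of $K_u$. Independently, label each $v\in V$ by choosing a uniform edge $e$ at $v$ and then a uniform element of $K_e$. Use any label when the relevant set is empty. In expectation this labeling satisfies at least a $\beta/J^2$ fraction of the edges, so $\beta\le J^2\delta$. Hence $K_{e_1},\dots,K_{e_m}$ are pairwise disjoint except with probability $m^2J^2\delta=\rho/(24k)$.

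Fix $v,e_1,\dots,e_m$ for which these sets are disjoint. Draw independent uniform variables $\xi_1,\dots,\xi_R\in[0,1]$, and put
\[
Y=\{r:\xi_r\le\rho/2\},\qquad Y_j=\{r:\xi_r\le p_{u_j}\}.
\]
Since $Y\subseteq Y_j$, condition~\eqref{eq:pass} implies $\pi_{e_j}(Y_j)\in\mathcal F_{u_j}$ for all $j$. Outside an event of probability at most $m\zeta$, it therefore implies $\pi_{e_j}(Y_j)\in\mathcal F'_{u_j}$ for all $j$. The $j$th of these last events depends only on the variables $\xi_r$ with $r\in K_{e_j}$, so the events are independent. By~\eqref{eq:small}, they all occur with probability at most $(1-\gamma/4)^m$.

In total, \eqref{eq:pass} has probability at most
\[
\frac{\rho}{24k}+m\zeta+(1-\gamma/4)^m\le\frac{\rho}{8k}.
\]
Each tester has $k$ seats, so at most $\rho N/8$ of the $\rho N/4$ applicants are assigned. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:reduction}]
There are at most $2\lambda\kappa N$ men. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the problem $\mathrm{Gap}(k,\rho/(16\lambda\kappa))$ is \np-hard. Finally, $\kappa=O(k\gamma^{-2}\ln(2k/\rho))$. \qed
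\end{proof}

\section{Strict Men and Unbounded Ties}

\begin{proof}[of Theorem~\ref{thm:rest}]
We begin with the two lower bounds. For $s>k$, let $H$ consist of one woman and $s$ terminals, all tied in her list. For each terminal, take one state that matches him. This is a $(k,\,1/s,\,1-k/s,\,1)$-gadget with tie bounds $(1,s)$. Apply Lemma~\ref{lem:reduction} with $s=L$ and $k=L-1$ for (a), and with $s=2k$ for (b).

\smallskip
For the algorithm in (a), break the women's ties arbitrarily and run the man-proposing Gale--Shapley algorithm with $L$ seats. The result is $L$-stable. Let $\mu$ be a stable matching, and suppose that some man is rejected by his partner in $\mu$. Consider the first such rejection, of $a$ by $b$. She holds $L$ other men, all at least as good as $a$, and at most $L-1$ of them are tied with him. So she holds a man $a'>_ba$. Since $\mu$ is stable and $a'$ has no ties, $\mu(a')>_{a'}b$. Then $\mu(a')$ rejected $a'$ earlier, a contradiction.

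\smallskip
For the algorithm in (b), we combine the copies of~\cite{LMMP} with Kir\'aly's promotion~\cite{Kir11}. Give every woman a first and a second \emph{room}, each with $q$ seats. A man goes through his ties from best to worst. Within a tie he applies to all first rooms, and then to all second rooms, moving on whenever he is rejected. When he has exhausted his list he is \emph{promoted} and starts again. After exhausting it twice, he stays unassigned. A room keeps the $q$ best men in its owner's order, preferring promoted men within a tie and otherwise following a fixed order.

The resulting assignment $M$ is envy-free, because a man with $b>_aM(a)$ was rejected by both rooms of $b$. Let $X$ be the set of men assigned in $\OPT$ but not in $M$, and let $Z$ be the set of men assigned in $M$ but not in $\OPT$.

Let $a\in X$ and $b=\OPT(a)$. The second room of $b$ rejected $a$ after his promotion. It therefore holds $q$ men, each of whom is promoted or strictly better than $a$. We claim that each such man $a'\notin Z$ was rejected by the first room of $\OPT(a')$. This is clear if $a'$ is promoted. Otherwise the stability of $\OPT$ gives $\OPT(a')\ge_{a'}b$, so $a'$ applied to that first room before the second room of $b$.

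It follows that at least $q|X|-|Z|$ first rooms are full. Hence
\[
|M|\ge q\bigl(q|X|-|Z|\bigr)\ge q^2\bigl(|X|-|Z|\bigr)=q^2\bigl(|\OPT|-|M|\bigr).
\]
Rearranging and applying Lemma~\ref{lem:fill} completes the proof. \qed
\end{proof}

\end{document}
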